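# Cost-Efficient Worker Recruitment with Task-Dependent Qualities: A Tight Ratio on the Line and Stronger Hardness in General Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the cost-efficient worker recruitment problem of Wang and Wu, workers cover all tasks with closed tours, and the platform maximizes total quality divided by total tour length. This paper asks what can be guaranteed when a worker's quality varies from task to task. Earlier guarantees decay like $1/\rho$, where $\rho$ is the largest ratio between two workers' qualities on one task. On the line, we determine the answer for every $\rho$: the ratio $1-(1-1/\rho)/e$ is achievable in polynomial time, and any better constant is NP-hard. For unrestricted qualities, we obtain ratio $0.399$ in the Euclidean plane and $0.232$ in any metric. We also prove that, for unrestricted qualities in general metrics, ratio $0.466$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if all workers start at the same point.**

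***Index Terms*—Spatial crowdsourcing, worker recruitment, approximation algorithms, and hardness of approximation.**

## I. Introduction

A spatial crowdsourcing platform pays workers to travel to tasks and receives data of varying quality. Wang and Wu [1] modeled this trade-off as the Cost-efficient Worker Recruitment Problem (CWRP), in which each worker has one quality for all tasks. In practice, a worker with a good camera may have a poor microphone. Wang and Wu remark that their bound of order $1/\rho$ extends to such *task-dependent* qualities. We ask what the best possible bound is, and whether it depends on the topology.

A small example shows the difficulty. Workers $w_1$ and $w_2$ start at point $0$ of a line. Tasks $l_1$ and $l_2$ are at point $1$, and task $l_3$ is at point $-2$. The qualities of the two workers on these tasks are $(6,1,1)$ and $(1,6,1)$.

| Instance | One worker visits point 1 | Both workers visit point 1 |
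|---|---|---|
| Without $l_3$ | $7/2=3.50$ | $12/4=3.00$ |
| With $l_3$ | $8/6\approx1.33$ | $13/8\approx1.63$ |

The optimal schedule sends two workers along the same road, and it does so only because an unrelated task must be covered. In this example coverage acts as a fixed cost. We show that on the line, coverage causes no more loss of approximability than a fixed cost does. In general metrics it causes strictly more.

Let $\theta=1-1/\rho$, and define

$$\gamma_{\alpha,\beta}=\max_{t\ge0}\frac{1-\theta e^{-t}}{\alpha t+\beta e^{-t}},\qquad \gamma=\gamma_{1,1}.\tag{1}$$

For unrestricted qualities ($\theta=1$), we have $\gamma=0.4659\ldots$ and $\gamma_{1,2}=0.3991\ldots$. Our contributions, for any fixed $\epsilon>0$, are the following.

- On the line, we give a deterministic algorithm with ratio $1-\theta/e$, and we prove that ratio $1-\theta/e+\epsilon$ is NP-hard.
- We give a greedy algorithm with ratio $\gamma_{1,2}-\epsilon$ in the Euclidean plane and $\gamma/2-\epsilon$ in any metric. To our knowledge, our guarantees are the first for task-dependent qualities that do not vanish as $\rho$ grows.
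- In general metrics, we rule out ratio $\gamma+\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $\rho>1$, the value $\gamma$ is strictly below the ratio achieved on the line.

## II. Related Works

*a) Recruitment and Multi-Depot Routing:* The 2-D algorithm of [1] ignores qualities and assigns tasks along a minimum spanning forest. Its Euclidean ratio is stated as $1/\rho-\epsilon$, although the comparison with the forest supports only $1/(2\rho)$. For example, place many identical workers evenly on a circle densely lined with tasks. The forest cuts the circle into short arcs, each toured at nearly twice its length, while one worker could go around once. Replacing the forest by the multi-depot algorithm of Zhao, Liu, and Xiao [2] gives $(2-\sqrt2)/\rho$ in any metric. Rathinam et al. [3] treat vehicles with different, consistently ordered travel costs, but without qualities.

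*b) Submodular Optimization:* Perrault et al. [4] obtain $1-1/e$ for the ratio of a monotone submodular function to a linear cost plus a constant, without a coverage constraint. Bounds of the form $1-c/e$ also arise for functions of curvature $c$ [5]. Our greedy analysis follows the value-minus-cost analysis of Jin et al. [6]. Attaching leftover tasks by a doubled forest, whose cost shrinks as more tasks are covered, is the approach of Böhm et al. [7]. Our line algorithm combines standard independent rounding with a flow that guarantees coverage at no extra cost.

*c) Hardness:* Both reductions start from Feige's coverage instances [8], in the form given by Feige, Lovász, and Tetali [9]. Using randomness to suppress short detours in a reduction is an idea of Andrews and Zhang [10]; see also [11].

## III. Problem Statement

### A. Network Model

There are $n$ workers $w_1,\dots,w_n$ and $m$ tasks $l_1,\dots,l_m$ in a metric space with distance $d$. Worker $w_k$ starts at $p_k$, and locations may coincide. Worker $w_k$ earns a rational quality $q_{kj}\ge0$ on task $l_j$. An instance has *spread at most* $\rho$ if $q_{kj}\le\rho q_{k'j}$ for all $k,k',j$. The value $\rho=\infty$ imposes no restriction.

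To exclude trivial cases, we assume that some quality is positive and that some task is at positive distance from every worker.

### B. Problem Formulation

A *schedule* assigns every task to one worker. Each recruited worker follows a closed tour from its start through its tasks. Let $Q$ be the total quality earned and $C$ the total tour length. The task-dependent CWRP is to maximize $Q/C$.

We write $Q^*$ and $C^*$ for the values of a fixed optimal schedule. An algorithm has *ratio* $r$ if it always achieves $Q/C\ge rQ^*/C^*$.

Let $b_j=\min_k q_{kj}$ and $B=\sum_j b_j$. The spread condition gives

$$b_j\ge(1-\theta)q_{kj}\quad\text{for all }k,j.\tag{2}$$

### C. Hardness Analysis

**Lemma 1** ([8], [9]). *Fix $\eta>0$. Given a set $U$, an integer $K$, and a family $\mathcal S$ of subsets of $U$, each of size $s=|U|/K$, it is NP-hard to distinguish the following cases.*

- *Yes: some $K$ sets partition $U$.*
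- *No: for every $x\ge0$, any $x$ sets cover at most $(1-e^{-x/K}+\eta)|U|$ elements.*

The bound in [9] is $1-(1-1/K)^x+\eta$ for $x\le c_0K$, where $c_0$ is any constant. The form above follows by rescaling $\eta$. Indeed, it is trivial for $x\ge K\ln(1/\eta)$, and instances with bounded $K$ can be decided by enumeration. In particular, we may assume $|U|\ge K\ge1/\eta$.

In the hardness theorems, $\rho$ is a fixed rational number or $\infty$.

**Theorem 1.** *For every $\rho>1$ and $\epsilon>0$, achieving ratio $1-\theta/e+\epsilon$ on instances of spread at most $\rho$ is NP-hard, even if all locations lie at three points of a line.*

*Proof.* Let $\mu_0=e/\theta-2>1/2$, and choose a rational $\mu\in[\mu_0,\mu_0+\eta]$. Given an instance of Lemma 1, put one worker for each set at $0$ and one task for each element at $1/2$. Put one more task at $-\mu K/2$. A worker has quality $1$ on the elements of its set and $1-\theta$ on all other tasks.

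In the Yes case, $K$ workers achieve $Q/C\ge |U|/((1+\mu)K)$.

In the No case, suppose that $tK$ workers visit $1/2$. Then $C\ge(t+\mu)K$ and $Q\le(1-\theta e^{-t}+2\eta)|U|$. The concave function $1-\theta e^{-t}$ lies below its tangent at $t=1$, which is $(\theta/e)(t+\mu_0)$. Hence $Q/C\le(\theta/e+4\eta)|U|/K$.

The quotient of the two bounds is $(\theta/e+4\eta)(1+\mu)$. It tends to $1-\theta/e$ as $\eta\to0$. □

## IV. 1-D Line Topology

Choosing tours independently at random may leave tasks uncovered, and repairing this costs length. We instead split a solution into a covering chain and additional trips, and we choose only the additional trips independently.

### A. The Chain Relaxation

Number the tasks from left to right. A *trip* $I$ consists of a worker $w_k$ and an interval containing $p_k$, each endpoint of which is $p_k$ or a task location. Its cost $c(I)$ is twice its length. If the interval contains $l_j$, we write $j\in I$ and $q_j(I)=q_{kj}$. The cost of a family of trips is the sum of their costs.

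A family that covers all tasks yields a schedule in which each task receives the best quality among the trips containing it. This schedule costs no more than the family, because the intervals of one worker all contain its start. Conversely, the optimal schedule yields a covering family $\mathcal O$ of cost at most $C^*$ and quality at least $Q^*$.

Build a directed graph with layers $0,1,\dots,m$. Layer $0$ has the single state $\emptyset$. The states of layer $j\ge1$ are the sets $\sigma$ of one or two trips containing $l_j$, and we put $q_j(\sigma)=\max_{I\in\sigma}q_j(I)$. Every state $\sigma$ has an arc to every state $\sigma'$ of the next layer, with cost $c(\sigma'\setminus\sigma)$.

A *chain* is a path from layer $0$ to layer $m$. The trips appearing in a chain $P$ cover all tasks, and their total cost is at most the path cost $c(P)$.

Let $x$ be a unit flow from layer $0$ to layer $m$. Write $c(x)$ for its cost and $x_{j\sigma}$ for the flow through state $\sigma$ of layer $j$. We optimize over $x,z,u,v$:

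$$\max\ \frac{\hat Q}{\hat C}=\frac{\sum_j\big(\sum_\sigma q_j(\sigma)u_{j\sigma}+\sum_{I\ni j}q_j(I)v_{jI}\big)}{c(x)+\sum_I c(I)z_I}\tag{3}$$

$$\text{s.t.}\quad 0\le u_{j\sigma}\le x_{j\sigma},\qquad 0\le v_{jI}\le z_I,\qquad 0\le z_I\le1,\tag{4}$$

$$\sum_\sigma u_{j\sigma}+\sum_{I\ni j}v_{jI}=1\quad\forall j.\tag{5}$$

The feasible region is a polytope, and the denominator is positive on it. The Charnes–Cooper substitution [12] therefore turns (3)–(5) into a linear program.

**Lemma 2.** *The optimum of (3)–(5) is at least $Q^*/C^*$.*

*Proof.* Let $\mathcal H\subseteq\mathcal O$ be an inclusion-minimal covering family. Among three intervals with a common point, one is contained in the union of the other two. Hence every task lies in one or two trips of $\mathcal H$, and the states $\sigma_j=\{I\in\mathcal H:j\in I\}$ form a chain. Each trip contains consecutive tasks, so this chain pays for each trip exactly once.

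Send the flow along this chain, and let $z$ be the indicator vector of $\mathcal O\setminus\mathcal H$. For each task, put the unit weight in (5) on its best available state or trip. Then $\hat C\le C^*$ and $\hat Q\ge Q^*$. □

### B. Rounding

**Algorithm 1** Chain Rounding

1. Solve (3)–(5), and decompose $x$ into a distribution over polynomially many chains.
2. Draw a chain $P$ from this distribution.
3. Independently include each trip $I$ in a family $Z$ with probability $z_I$.
4. Return the schedule given by the trips of $P$ and $Z$.

**Theorem 2.** *On the line, the task-dependent CWRP has a deterministic polynomial-time algorithm with ratio $1-\theta/e$.*

*Proof.* Algorithm 1 always covers all tasks, and $\mathbb E[c(P)+c(Z)]=\hat C$.

Fix a task $l_j$. Let $Q_j$ be the quality it receives and $\hat Q_j$ its contribution to $\hat Q$. For a threshold $\xi>0$, put

$$y_1=\sum_{\sigma:\,q_j(\sigma)\ge\xi}u_{j\sigma},\qquad y_2=\sum_{I\ni j:\,q_j(I)\ge\xi}v_{jI},\qquad y(\xi)=y_1+y_2\le1.$$

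The chain visits exactly one state of layer $j$, so it supplies quality at least $\xi$ with probability at least $y_1$. By independence,

$$\Pr[Q_j\ge\xi]\ge1-(1-y_1)e^{-y_2}\ge1-e^{-y(\xi)}\ge(1-1/e)\,y(\xi).$$

For $\xi\le b_j$, both $\Pr[Q_j\ge\xi]$ and $y(\xi)$ equal $1$. Since $\int_0^\infty y(\xi)\,d\xi=\hat Q_j$, integration gives

$$\mathbb E[Q_j]\ge b_j+(1-1/e)(\hat Q_j-b_j)\ge(1-\theta/e)\hat Q_j.$$

The last step uses $b_j\ge(1-\theta)\hat Q_j$, which follows from (2) and (5). By Lemma 2, the number $\lambda=\mathbb E[Q]/\hat C$ is at least $(1-\theta/e)Q^*/C^*$.

The variable $Q-\lambda(c(P)+c(Z))$ has expectation zero. Its conditional expectations are computable exactly in polynomial time, since for a fixed chain each $\Pr[Q_j<\xi]$ is an explicit product. Choose a chain with nonnegative conditional expectation. Then decide the trips of $Z$ one at a time, keeping the conditional expectation nonnegative. The resulting schedule has $Q/C\ge\lambda$. □

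There are $T=O(nm^2)$ trips and $O(mT^4)$ arcs, so the program has polynomial size. By Theorem 1, its ratio is optimal unless $\mathrm P=\mathrm{NP}$.

## V. 2-D and General Metric Topologies

### A. Forest-Credit Greedy Algorithm

The *quota tour problem*, or rooted $k$-TSP, asks for a shortest closed tour through a given root and at least a given number of points. Coincident points are allowed. A tour within factor $\alpha$ of the shortest can be found in polynomial time with $\alpha=2$ in any metric [13], and with $\alpha=1+\epsilon$ in the Euclidean plane [14]. The root can be enforced by adding many copies of it. As usual, Euclidean lengths are computed to sufficient precision.

**Lemma 3.** *Fix $\epsilon\in(0,1)$, and suppose that the quota tour problem has an $\alpha$-approximation. Given a worker and task prizes $\pi_j\ge0$, one can compute in polynomial time a list of tours with the following property. For each tour $\tau$ of that worker with $\pi(\tau)>0$, some listed tour has prize at least $(1-\epsilon)\pi(\tau)$ and is at most $\alpha$ times as long as $\tau$.*

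*Proof.* For each positive prize value $\bar\pi$, discard the tasks with larger prizes. Replace each remaining task $l_j$ by $\lfloor m\pi_j/(\epsilon\bar\pi)\rfloor$ copies, and run the quota algorithm for every quota.

Consider the run in which $\bar\pi$ is the largest prize on $\tau$ and the quota is the number of copies on $\tau$. Rounding loses at most $\epsilon\bar\pi\le\epsilon\pi(\tau)$, so this run returns the required tour. □

As in [1], compute a minimum spanning forest in which every tree is rooted at a worker. Let $f_j$ be the length of the edge from $l_j$ to its parent, and let $F=\sum_jf_j$. Deleting one edge from each optimal tour shows that $0<F\le C^*$.

Fix a target ratio $\lambda>0$. A visit of $w_k$ to $l_j$ is given the *credit*

$$q_{kj}-b_j+2\lambda f_j.$$

The last term rewards the visit for making a later detour unnecessary. For a family $\mathcal T$ of tours, let $\Phi(\mathcal T)$ be the sum over tasks of the largest credit received, with $0$ for an unvisited task. The *gain* of a new tour is the increase in $\Phi$ that it causes. For a fixed worker, the gain is a sum of nonnegative task prizes, so Lemma 3 applies.

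**Algorithm 2** Forest-Credit Greedy

1. Set $\mathcal T=\emptyset$.
2. Apply Lemma 3 to every worker with the current gains. Among the listed tours of positive gain, find one with the largest gain per unit length. A tour of length zero has infinite gain per unit length.
3. If this tour exists and its gain exceeds $\lambda$ times its length, add it to $\mathcal T$ and return to step 2.
4. Add two copies of the parent edge of every unvisited task, and splice these edges into the tours.

In step 4, the added edges form trees rooted at visited tasks or at workers, so the splicing is possible. Each previously visited task is assigned to its best visitor. The tours of one worker are then concatenated and shortcut.

**Theorem 3.** *On a class of metrics where the quota tour problem has an $\alpha$-approximation for a constant $\alpha$, the task-dependent CWRP has a polynomial-time algorithm with ratio $\gamma_{\alpha,2}-\epsilon$, for every fixed $\epsilon>0$. In particular, the ratio is $\gamma_{1,2}-\epsilon$ in the Euclidean plane and $\gamma/2-\epsilon$ in any metric.*

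*Proof.* Each added tour raises the credit of some task, so at most $nm$ tours are added. Let $c(\mathcal T)$ be their total length. Step 4 adds length at most $2f_j$ for each unvisited task $l_j$, and that task earns at least $b_j$. The output therefore satisfies

$$Q-\lambda C\ge B-2\lambda F+\Phi(\mathcal T)-\lambda c(\mathcal T).\tag{6}$$

Let $\Phi^*=Q^*-B+2\lambda F$ be the credit of the optimal schedule. Put $\alpha'=\alpha/(1-\epsilon)$ and $\kappa=\lambda\alpha'C^*$.

Suppose that the current deficit $r=\Phi^*-\Phi(\mathcal T)$ is positive. The gains of the optimal tours sum to at least $r$, so one of them has gain per unit length at least $r/C^*$. Step 2 thus finds a tour with gain per unit length at least $r/(\alpha'C^*)$. In particular, $r\le\kappa$ when the loop ends.

Define $\varphi(y)=1-\kappa/y$ for $y>\kappa$, and $\varphi(y)=0$ otherwise. This function is nondecreasing. Adding a tour of gain $\Delta$ at deficit $r$ increases $\Phi-\lambda c$ by at least

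$$\Delta\,\varphi(r)\ge\int_{r-\Delta}^{r}\varphi(y)\,dy.$$

Sum over all iterations. Since the final deficit is at most $\kappa$, for every $t\ge0$ we obtain

$$\Phi(\mathcal T)-\lambda c(\mathcal T)\ge\int_0^{\Phi^*}\!\varphi(y)\,dy\ge\int_{e^{-t}\Phi^*}^{\Phi^*}\Big(1-\frac\kappa y\Big)dy=(1-e^{-t})\Phi^*-\kappa t.$$

Substituting into (6), and using (2) and $F\le C^*$, gives

$$\begin{aligned}Q-\lambda C&\ge(1-e^{-t})Q^*+e^{-t}B-\lambda(\alpha'tC^*+2e^{-t}F)\\&\ge(1-\theta e^{-t})Q^*-\lambda(\alpha't+2e^{-t})C^*.\end{aligned}$$

Hence $Q/C\ge\lambda$ whenever $\lambda\le\gamma_{\alpha',2}\,Q^*/C^*$.

It remains to choose $\lambda$. Let $Q_{\max}=\sum_j\max_kq_{kj}$, and let $D$ be the diameter of the instance. Then

$$Q_{\max}/(2mD)\le Q^*/C^*\le Q_{\max}/F.$$

Also, $\gamma_{\alpha',2}$ lies between a positive constant and $1$. A geometric grid of polynomially many targets therefore contains one between $(1-\epsilon)\gamma_{\alpha',2}Q^*/C^*$ and $\gamma_{\alpha',2}Q^*/C^*$. Run Algorithm 2 on all of them and keep the best schedule.

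Finally, $\gamma_{\alpha',2}\ge(1-\epsilon)\gamma_{\alpha,2}$ and $\gamma_{2,2}=\gamma/2$. Rescaling $\epsilon$ gives the stated ratios. □

### B. Hardness in General Metrics

Suppose that the chosen tours have total length $tC^*$ and overlap like random sets. They miss an $e^{-t}$ fraction of the tasks, which loses quality and also leaves tasks that must still be paid for. These two effects give the numerator and the denominator of $\gamma$. The next theorem shows that both losses can be forced at once.

**Theorem 4.** *Fix $\rho>1$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $\gamma+\epsilon$ on general metric instances of spread at most $\rho$. This holds even if all workers share one start and all qualities belong to $\{1-\theta,1\}$.*

Each worker will have a route of preferred tasks. The main obstacle is that a worker might use shortcuts to pick out only those tasks of its route that nobody else serves well. We choose the routes at random to make such shortcuts rare.

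*1) Construction:* Take an instance of Lemma 1, where $1/\eta\ge20$ is an integer, and let $R=|\mathcal S|$. Set

$$h=3/\eta^3,\qquad g=6h/\eta,\qquad N_0=20h(2R)^{g+1}/\eta,\qquad n=RsN_0.$$

Let $L$ be the least multiple of $h$ with $L\ge\max\{g/\eta,\ h\ln(n+1)\}$, and let $N=N_0L$. Since $g$ and $h$ are constants, all these numbers are polynomially bounded.

(a) The tasks are the elements of $U\times[N]$, so $m=sKN$.

(b) Independently for each $S\in\mathcal S$, order $S\times[N]$ uniformly at random. Cut this ordering into *routes* of $L$ consecutive tasks, and cut each route into *blocks* of $h$ consecutive tasks.

(c) Create one worker for each of the $n$ routes. It has quality $1$ on its own route and $1-\theta$ elsewhere.

(d) Let $G$ be the multigraph with a unit edge between consecutive tasks of each route. The distance between two tasks is the minimum of $g$ and their distance in $G$.

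(e) All workers start at one point, at distance $\eta L$ from every task. This defines a metric because $g\le2\eta L$.

*2) Properties of the Random Routes:* Let $v$ be a task on the route of worker $w$. Call the pair $(w,v)$ *exposed* if $G$ has a simple path from $v$ to another task of that route, using fewer than $g$ edges and no edge of that route.

**Lemma 4.** *With probability at least $9/10$, at most $\eta m/(2h)$ pairs are exposed.*

*Proof.* Fix a set $S$ and a position in its ordering, and let $w$ be the worker whose route contains that position. A path starting there is determined by its *type*, which specifies for each step a set of $\mathcal S$ and a direction in that set's ordering. There are at most $(2R)^g$ types with fewer than $g$ steps.

A task lies on at most one route of $S$. Hence the last step of an exposing path uses a set other than $S$. Fix such a type, and follow it while revealing only the required entries of the orderings. Discard the outcome if a step is impossible or a task repeats.

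Otherwise, the revealed entries of the ordering of $S$ involve only tasks preceding the final task of the path. If the final task belongs to $S\times[N]$, its position is therefore uniform among at least $sN-g$ unrevealed positions. It lies on the route of $w$ with probability at most $L/(sN-g)\le2L/(sN)$.

There are $RsN$ starting positions. The expected number of exposed pairs is thus at most

$$L(2R)^{g+1}=\frac{\eta N}{20h}\le\frac{\eta m}{20h}.$$

Markov's inequality completes the proof. □

**Lemma 5.** *In the No case, the following holds with probability at least $9/10$. Every family $\mathcal A$ of blocks taken from at most $3m/(2\eta L)$ routes covers at most $(1-e^{-t}+2\eta)m$ tasks, where $t=h|\mathcal A|/m$.*

*Proof.* Fix $\mathcal A$ as a family of blocks of positions, before the orderings are drawn. Let $a_S$ be the fraction of the positions of $S$ that it occupies. Then $\sum_Sa_S=h|\mathcal A|/(sN)=tK$.

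A task $(i,y)\in U\times[N]$ is covered with probability $1-\prod_{S\ni i}(1-a_S)$. This is also the probability that $i$ is covered when each set $S$ is selected independently with probability $a_S$. Let $X$ be the number of sets selected in that experiment. By the No condition and Jensen's inequality, the expected fraction of covered tasks is at most

$$\mathbb E[1-e^{-X/K}]+\eta\le1-e^{-t}+\eta.$$

For each $S$, the tasks in the chosen positions form a uniformly random subset of fixed size, so their indicators are negatively associated. Negative association is preserved by independent unions and by increasing functions of disjoint groups of variables [15]. The $m$ indicators of being covered are therefore negatively associated, and Hoeffding's bound applies to them [16]. Their sum exceeds its mean by $\eta m$ with probability at most $e^{-2\eta^2m}$.

The number of families $\mathcal A$ is at most

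$$\big((n+1)2^{L/h}\big)^{3m/(2\eta L)}\le e^{3m/(\eta h)}=e^{\eta^2m}.$$

By the union bound, the failure probability is at most $e^{-\eta^2m}\le1/10$. □

*3) Proof of Theorem 4:* In the Yes case, the routes of $K$ sets partition the tasks. Each of these $m/L$ routes can be toured at cost at most $L+2\eta L$. Hence some schedule has

$$Q/C\ge1/(1+2\eta).\tag{7}$$

In the No case, the conclusions of Lemmas 4 and 5 both hold with probability at least $4/5$. Assume that they do, and consider any schedule. If $C>3m$, then $Q/C<1/3<\gamma$. We may thus assume $C\le3m$, so at most $3m/(2\eta L)$ workers are recruited.

Expand each tour into a walk of the same length, by replacing every task-to-task step shorter than $g$ with a shortest path in $G$. Let $A_w$ be the set of tasks on the route of $w$ that the walk of $w$ visits, and let $A=\bigcup_wA_w$.

Entering a task costs at least $1$. Every task outside $A$ is visited by some worker and earns only $1-\theta$. Therefore

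$$C\ge\sum_w|A_w|+(m-|A|),\qquad Q\le m-\theta(m-|A|).\tag{8}$$

Split each $A_w$ into *runs*, which are maximal sets of consecutive tasks of the route. We bound the number of runs.

Consider a run other than the first one that $w$ visits. Let $v$ be the first task visited in this run, and let $u$ be the preceding visit to $A_w$. Then $u$ lies in a different run. The piece of the walk from $u$ to $v$ has no interior task on the route, and it uses no edge of the route. Either this piece has length at least $g$, or it is a walk in $G$ that shows $(w,v)$ to be exposed.

Different runs of $w$ give non-overlapping pieces and different tasks $v$. The total number of runs is therefore at most

$$\frac{3m}{2\eta L}+\frac{3m}{g}+\frac{\eta m}{2h}\le\frac{3\eta m}{2h}.$$

Let $\mathcal A$ consist of the blocks, over all workers $w$, that belong to the route of $w$ and lie entirely in $A_w$. Put $t=h|\mathcal A|/m$, so that $\sum_w|A_w|\ge tm$. Each run has fewer than $2h$ tasks outside these blocks. Lemma 5 then gives

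$$|A|\le(1-e^{-t}+2\eta)m+3\eta m.$$

Substituting into (8), and using $t+e^{-t}\ge1$, we obtain

$$\frac QC\le\frac{1-\theta e^{-t}+5\eta}{t+e^{-t}-5\eta}\le\frac{\gamma+5\eta}{1-5\eta}.\tag{9}$$

For small enough $\eta$, an algorithm with ratio $\gamma+\epsilon$ distinguishes (7) from (9). It then decides the problem of Lemma 1 with bounded error. □

For each $t$, the quotient defining $\gamma$ is affine in $\theta$. It is at most $1$ at $\theta=0$ and at most $0.466$ at $\theta=1$. Hence $\gamma\le1-0.534\,\theta<1-\theta/e$ for every $\rho>1$, which separates general metrics from the line.

## VI. Discussion

For unrestricted qualities, the results are as follows, up to an arbitrarily small $\epsilon$.

| Topology | Achievable ratio | Upper bound | Assumption for the upper bound |
|---|---|---|---|
| Line | $1-1/e$ | $1-1/e$ | $\mathrm P\ne\mathrm{NP}$ |
| Euclidean plane | $0.3991\ldots$ | $1-1/e$ | $\mathrm P\ne\mathrm{NP}$ |
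| General metric | $0.2329\ldots$ | $0.4659\ldots$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

Only the line is settled exactly. In general metrics, the bounds differ by a factor of two for every $\rho$, and any improvement for quota tours narrows this gap through Theorem 3. For $\rho$ close to $1$, it is better to ignore qualities and use [2]. Our ratio $\gamma/2$ exceeds $(2-\sqrt2)/\rho$ for all $\rho\ge2$.

Task dependence is essential in Theorem 4. If all workers share a start and each has a single quality, the best worker can take over all tours. The problem is then the metric traveling salesman problem, and Christofides' algorithm gives ratio $2/3$ for every $\rho$.

All our results concern closed tours, cost equal to length, and unlimited worker loads. We have not evaluated the algorithms experimentally.

## VII. Conclusion

With task-dependent qualities, the approximation ratio of the CWRP need not vanish as the quality spread grows. On the line, the best polynomial-time ratio is exactly $1-(1-1/\rho)/e$ unless $\mathrm P=\mathrm{NP}$. In general metrics a constant ratio remains achievable, but the threshold is strictly lower for every $\rho>1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Whether the Euclidean plane is also harder than the line remains open.
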